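# Four variables, or five with interventions: Sharp thresholds for aggregating marginal causal graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised causal discovery can assemble a large graph from estimates over small subsets of variables. Its theory asks for subsets larger than the maximum degree, although five variables are used in practice. We ask how large the subsets must be when the aggregator is optimal for its training distribution. We answer this for oracle estimates on Erdős–Rényi DAGs with $N$ nodes and average degree $c\ln N$. From observational estimates, exact recovery of the Markov equivalence class takes exactly four variables when $c<1/2$, and $\Theta(\log N)$ when $c>1/2$. No fixed subset size covers all $c<1/2$ without the use of a prior. With a perfect intervention on every node, the required size is three, four and five on the intervals $(0,\frac12)$, $(\frac12,\frac23)$ and $(\frac23,\frac34)$, and then jumps to $\Theta(\log N)$. Finally, adding the zero pattern of the inverse covariance makes four variables sufficient for every $c$, although that pattern alone never suffices. The upper bounds for constant subset sizes are attained by explicit polynomial-time aggregators.

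## 1 Introduction

Causal discovery is easiest on a handful of variables. The SEA framework of Wu et al. (2025) exploits this by running a classical algorithm on subsets of $k$ variables. A network trained on random graphs then combines these *marginal estimates* with a global statistic, such as the inverse covariance. Their theorem uses subsets of size $d+2$, where $d$ is the maximum degree. Their experiments use $k=5$ and find little benefit from increasing it.

The theorem imitates a classical procedure that must be correct on every graph of degree $d$. A trained aggregator only has to be correct on most graphs from its training distribution. When several graphs explain the estimates, it can choose the probable one. This raises a question: **how many variables per subset does an optimally trained aggregator need?**

In this work, we answer the question for Erdős–Rényi DAGs, one of the two families on which SEA is trained. We treat idealized versions of its three inputs: observational estimates, interventional estimates, and the global statistic. At average degree $c\ln N$, the bound $d+2$ has order $\log N$. The true requirement is at most five up to a critical value of $c$, and has order $\log N$ immediately after it. The critical value is $1/2$ for observational estimates and $3/4$ for interventional ones. With the global statistic there is no critical value.

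## 2 Background and related work

### 2.1 Causal structure from small subsets

For a DAG $G$, we write $\mathrm{pa}(v)$, $\mathrm{An}(v)$ and $\mathrm{De}(v)$ for parents, ancestors and descendants, with $v\in\mathrm{An}(v)\cap\mathrm{De}(v)$. A **source** has no parents, and $\mathrm{Src}(v)$ is the set of sources in $\mathrm{An}(v)$. We write $a\perp b\mid Z$ for d-separation. The **moral graph** joins vertices that are adjacent or share a child. Two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures (Verma & Pearl, 1990).

**Prior-free methods** describe all graphs compatible with the available estimates. Tillman et al. (2008) do so for overlapping variable sets, and Pearl & Wermuth (1994) and Textor et al. (2015) for marginal independences. Wienöbst & Liśkiewicz (2020) and Kocaoglu (2023) treat independences of any bounded order. These last two works are closest to ours. Proposition 4.2 shows that our guarantee lies beyond every method of this kind.

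**Interventional methods** can read ancestry from single-node interventions. To find the remaining transitive edges, Kocaoglu et al. (2017) and Bello & Honorio (2018) intervene on several nodes at once. We use one target at a time.

### 2.2 Random DAGs

Sondhi & Shojaie (2019) learn linear models on random graphs by thresholding partial correlations of order two. They assume that long paths contribute negligibly. We make no such assumption, and long paths cause all of our thresholds. Feigenbaum et al. (2023) show that small separators are rare in much denser random DAGs. Katz et al. (2019) and Jahn et al. (2025) study the sizes of equivalence classes of random DAGs. The view of a training distribution as an identifying prior is developed by Montagna et al. (2024).

## 3 Methods

We first specify the inputs (Section 3.1), and then give one aggregator for each (Sections 3.2–3.4).

### 3.1 Inputs and training distribution

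Fix $c>0$, and put $\lambda=c\ln N$ and $p=\lambda/N$. Order the $N$ vertices uniformly at random, and include each forward edge independently with probability $p$. The order is hidden. "With high probability" (w.h.p.) refers to $N\to\infty$.

Let $G_t$ be $G$ with the edges into $t$ deleted. We consider three inputs.

1. **Observational estimates** $M_k$: the truth values of all statements $a\perp b\mid Z$ with $|Z|\le k-2$. This is the information in the oracle FCI outputs on all $k$-subsets (Spirtes et al., 2000; Richardson & Spirtes, 2002).
2. **Interventional estimates** $I_k$: the input $M_k$, together with the truth values of $a\perp b\mid Z$ in $G_t$ whenever $|\{a,b,t\}\cup Z|\le k$. Each subset is thus also observed under an intervention on each of its members.
3. **The global statistic**: the moral graph. For a faithful Gaussian model, this is the support of the inverse covariance.

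An *aggregator* is any function of the input. An input is **insufficient** if every aggregator finds the skeleton of $G$ with probability tending to zero.

These notions describe ideal training. Suppose some aggregator finds the equivalence class with probability $1-\epsilon$. By Markov's inequality, the true class then has posterior mass above $1/2$ with probability at least $1-3\epsilon$. The minimizer of cross entropy outputs posterior edge probabilities, so thresholding its adjacency probabilities at $1/2$ gives the true skeleton.

### 3.2 Observational aggregator

Let $D(v)$ consist of $v$ and the vertices marginally dependent on it. Two vertices are dependent exactly when they share a source. Hence $D(u)\subseteq D(v)$ if and only if $\mathrm{Src}(u)\subseteq\mathrm{Src}(v)$, a comparison that goes back to Pearl & Wermuth (1994). Write $u\preceq v$ for this inclusion and $u\prec v$ when it is strict. Write $u\sim v$ if no set of at most two vertices separates $u$ from $v$. The *candidates* for $v$ are
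$$C(v)=\{u: u\sim v,\ u\prec v\}.$$

**Algorithm 1** (input $M_4$).

1. Join $u$ and $v$ if $u\sim v$ and $D(u)=D(v)$.
2. Join $u\in C(v)$ to $v$ if either of the following holds.
   - (i) For some $s\in D(u)$, every $x\in C(v)\setminus\{u\}$ with $s\in D(x)$ satisfies $x\prec u$.
   - (ii) Some set $Z\not\ni u$ of at most two vertices, all $\prec v$, separates $u$ from every other candidate outside $Z$.
3. Consider each unshielded triple $a-b-a'$. If $a,a'$ have a separator of size at most two, declare a collider when it omits $b$. Otherwise, declare a collider when $a,a'\prec b$.

Rule (i) expresses a preference for sparsity. It attributes the dependence between $s$ and $v$ to the largest candidate that can carry it.

### 3.3 Interventional aggregator

A vertex $u\ne v$ is an ancestor of $v$ exactly when $u\not\perp v$ in $G_u$. So $B=\mathrm{An}(v)\setminus\{v\}$ is known. A *test* $(t,Z,s)$ for $v$ uses at most $k-1$ vertices of $B$, with $s\notin Z$. We allow $t=\varnothing$, meaning $G_t=G$. The test is *positive* if $s\not\perp v\mid Z$ in $G_t$. Its *pool* is
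$$\{s\}\cup\{x\in B\setminus (Z\cup\{s\}): x\not\perp s\mid Z\text{ in }G_t\}.$$
Both the outcome and the pool can be read from $I_k$.

**Algorithm 2** (input $I_k$). For each $v$:

1. Clear every vertex that lies in the pool of a negative test.
2. Output $u\to v$ if $u\in B$ has no proper descendant in $B$, or if $u$ is the only uncleared member of the pool of a positive test.

The use of pools is the "definite defectives" rule from group testing (Aldridge et al., 2014).

### 3.4 Aggregator with a global statistic

**Algorithm 3** (input $M_4$ and the moral graph). Start with $A=\varnothing$, and repeat until $A$ contains every vertex.

1. If a maximal clique of size at least four has exactly one vertex $y\notin A$, record its other vertices as $\mathrm{pa}(y)$ and add $y$ to $A$.
2. Otherwise, take a smallest $Z\subseteq A$, of size at most two, for which
$$Y=\{y\notin A: y\perp x\mid Z\text{ for all }x\in A\setminus Z\}$$
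is nonempty. For $y\in Y$, let $D_Z(y)$ consist of $y$ and the members of $Y$ dependent on it given $Z$. Choose a smallest such set, and let $K$ contain all $y\in Y$ for which $D_Z(y)$ equals it. Join $y\in K$ to $x\in A\cup K$ whenever $x\sim y$. Then add $K$ to $A$.

V-structures at a vertex from step 1 follow from its parents. An unshielded triple centered in $K$ is declared a collider if both ends precede $K$, or if both lie in $A\cup K$ and have a separator of size at most two that omits the center.

## 4 Results

The table gives the least subset size that permits exact recovery w.h.p. Proofs are in Appendix A.

| Input | $0<c<\frac12$ | $\frac12<c<\frac23$ | $\frac23<c<\frac34$ | $c>\frac34$ |
|---|---|---|---|---|
| Observational | 4 | $\Theta(\log N)$ | $\Theta(\log N)$ | $\Theta(\log N)$ |
| Interventional | 3 | 4 | 5 | $\Theta(\log N)$ |
| Observational and global | $\le4$ | $\le4$ | $\le4$ | $\le4$ |

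The $O(\log N)$ upper bounds are the classical bound $d+2$, since $d=O(\log N)$ w.h.p.

### 4.1 Four variables suffice up to $c=1/2$

**Theorem 4.1.**

(a) If $c<1/2$, Algorithm 1 recovers the Markov equivalence class from $M_4$ w.h.p.

(b) For every $c>0$, $M_3$ is insufficient.

(c) If $c>1/2$, there is $\delta>0$ such that $M_k$ is insufficient for $k\le\delta\ln N$.

Part (a) holds even where the estimates do not logically determine the class.

**Proposition 4.2.** Fix $k\ge3$ and $\frac12-\frac1{2(k-2)}<c<\frac12$. W.h.p., some edge can be added to $G$ without changing $M_k$.

For example, let $c=0.499$. Subsets of 500 variables leave the skeleton logically undetermined, and the resolution algorithm of Wu et al., run on these subsets, keeps a false edge. Algorithm 1 succeeds with four variables.

### 4.2 Interventions move the threshold to $c=3/4$

**Theorem 4.3.** Let $m\in\{1,2,3\}$.

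(a) If $c<m/(m+1)$, Algorithm 2 recovers $G$ from $I_{m+2}$ w.h.p. On no DAG does it output a false edge.

(b) If $c>(m-1)/m$, $I_{m+1}$ is insufficient.

(c) If $c>3/4$, there is $\delta>0$ such that $I_k$ is insufficient for $k\le\delta\ln N$. This remains true if the intervention target may lie outside the subset.

The sequence $\frac12,\frac23,\frac34$ does not continue to $\frac45$. To see an edge $u\to v$, one must block the other directed paths from $u$ to $v$. An intervention can cut one of them. A second must be blocked by conditioning, which opens new paths through the other parents of the conditioned vertex. Beyond $c=3/4$, logarithmically many such paths can appear at once.

### 4.3 A global statistic removes the threshold

**Theorem 4.4.** For every $c>0$, Algorithm 3 recovers the Markov equivalence class from $M_4$ and the moral graph w.h.p. The moral graph alone is insufficient.

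For $c>1/2$, each of these two inputs is therefore insufficient, while their combination is sufficient.

## 5 Discussion

Our results support two design choices of SEA. A training distribution can replace large subsets by subsets of four or five variables, and a global statistic supplies information that no constant subset size provides at higher densities. The 100-node training graphs of Wu et al. have $c$ between about $0.4$ and $1.7$, a range that contains both thresholds. Our results are asymptotic, however, and give no guarantee at that size.

There are several other limitations. We assume correct estimates on all subsets, and dependence along long paths may be hard to detect from samples. The lower bounds concern patterns of independence, so they do not cover aggregators that read numerical covariances. Tests of invariance across regimes are not part of $I_k$ and might lower the values 3, 4 and 5. We also do not show that gradient descent finds our aggregators. The critical values of $c$ themselves, and scale-free training graphs, remain open.

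## A Proofs

The three upper bounds follow deterministically from one sparsity property of $G$ (A.2–A.5). The lower bounds hide random edges from the input (A.6). Throughout, we identify vertices with their positions in the hidden order, and $\leadsto$ denotes a directed path.

### A.1 Toy example: Locating a shortcut

Take $t\to w\leftarrow t'$ and $w\to v$, and add the shortcut $t\to v$. The only independence in $M_3$ is $t\perp t'$. It is symmetric in $t$ and $t'$, so three variables cannot tell where the shortcut starts. Four variables can, because $t'\perp v\mid\{t,w\}$. Three variables with an intervention also can, because $t'\perp v$ in $G_w$.

### A.2 Separation and sparsity

We use four standard facts.

- **(F1)** $a\perp b\mid Z$ if and only if $Z$ separates $a$ from $b$ in the moral graph of $G[\mathrm{An}(\{a,b\}\cup Z)]$ (Lauritzen et al., 1990).
- **(F2)** The parents of $v$ separate it from its other non-descendants. Given an unshielded triple and any separator of its ends, the center is a collider exactly when the separator omits it.
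- **(F3)** Suppose $s\notin Z$ and $\{s\}\cup Z$ avoids $\mathrm{De}(v)$. Then $s\not\perp v\mid Z$ if and only if some parent $x\notin Z$ of $v$ has $x=s$ or $s\not\perp x\mid Z$. Indeed, an open path must reach $v$ through a parent.
- **(F4)** Let $A$ be ancestral, $Z\subseteq A$, $a\in A\setminus Z$ and $b\notin A$. An open path from $a$ to $b$ leaves $A$ along an edge whose tail is in $A\setminus Z$, and is directed from then on. Indeed, all its colliders lie in $A$.

The *line* of $a$ is the directed path obtained by repeatedly moving from $a$ to the latest parent. It begins at a source $\sigma(a)$. A path is *thin* if it is a single edge or part of a line.

A *bundle* is a list of directed paths in $G$. Some thin paths in it are marked as thin, and all others are *free*. Its *width* is the largest number of free paths that pass over one gap between consecutive positions. Its *excess* is the number of edges minus the number of vertices in its union. If the union is connected, its *rank* is the excess plus one, which is the number of independent cycles.

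**Lemma A.1.** Fix integers $L,f,r\ge0$. The expected number of bundles with at most $L$ paths, width at most $f$ and excess at least $r$ is at most $N^{cf-r+o(1)}$.

*Proof.* We omit paths without edges. Consider a bundle of excess $j$. Call a vertex of the union *special* if it is an endpoint of a listed path or has degree at least three. Since $\sum(\deg-2)=2j$, the number of special vertices is $s\le2j+4L$. They cut the union into $s+j$ directed *arcs*.

Specify the special vertices, the paths through each, and which of these paths leave by a common edge. There are at most $(CN)^s$ choices, with $C=C(L)$. It remains to choose the interiors of the arcs.

For an arc from $x$ to $y$, summing the probability of its edges over all interiors gives
$$p(1+p)^{y-x-1}\le pe^{p(y-x)}.$$
If no free path uses the arc, each interior vertex must also be preceded by its latest parent. Given the last interior vertex $z$, the part from $x$ to $z$ then has total probability $p\,(p+(1-p))^{z-x-1}=p$. The sum for such an arc is thus at most $p+Np^2=p(1+\lambda)$.

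Different arcs constrain different vertex pairs, so these probabilities multiply. The spans $y-x$ of the arcs used by free paths total at most $fN$. The expectation is therefore at most
$$\sum_{j\ge r}\ \sum_{s\le2j+4L}(CN)^s\big(p(1+\lambda)\big)^{s+j}e^{f\lambda}\le N^{cf}\sum_{j\ge r}N^{-j}(\ln N)^{O(j+1)}.\qquad∎$$

By Markov's inequality, the following holds w.h.p. We assume it in A.3–A.5.

> **(★)** Every connected bundle of at most 20 paths and width $f$ has rank at most $1+cf$.

We bound ranks from below in two ways. Joining two disjoint connected graphs by $q$ edges creates $q-1$ independent cycles. Attaching new vertices to a connected subgraph of $G$, each with at least one incoming edge, raises the rank by $\sum(\text{in-degree}-1)$.

### A.3 Observational estimates

Let $c<1/2$. By (★), width two forces rank at most one, and width four forces rank at most two.

Let $A$ be ancestral, $a\notin A$, and $X=\mathrm{An}(a)\setminus A$. The *entries* of $X$ are the vertices of $A$ with a child in $X$. By (F4), they separate $a$ from the rest of $A$. If $\mathrm{Src}(a)\subseteq A$, put
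$$j(X)=\sum_{x\in X}(|\mathrm{pa}(x)|-1).$$
All terms are nonnegative. Since $X$ is connected, it has at most $j(X)+1$ entries.

**Lemma A.2.** Let $a\preceq b$, $a\notin\mathrm{An}(b)$ and $X=\mathrm{An}(a)\setminus\mathrm{An}(b)$. Then $j(X)\le2$. If $j(X)=2$, then:

(a) no entry lies in a connected bundle inside $\mathrm{An}(b)$, with at most five paths and width at most one, that contains $b$ and a cycle;

(b) no ancestor of $a$ reaches $b$ along a concatenation of at most four thin paths.

In particular, $j(X)\le1$ if $\mathrm{Src}(a)=\mathrm{Src}(b)$.

*Proof.* Let $F_0$ be the line of $a$, followed back to its first vertex in $\mathrm{An}(b)$. If $i<j(X)$, some vertex of $F_i\cap X$ has an incoming edge outside $F_i$. Form $F_{i+1}$ by adding this edge and following the line of its tail back until it meets $F_i\cup\mathrm{An}(b)$.

Then $F_i$ consists of at most $2i+1$ thin paths and contains at most $i+1$ entries. Attaching it to a connected subgraph of $G[\mathrm{An}(b)]$ containing these entries raises the rank by $i$. Moreover, $F_{j(X)}$ contains every edge with head in $X$.

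If $j(X)\ge3$, take $F_3$ and paths from its entries to $b$. This has width at most four and rank at least three, which is impossible. Now let $j(X)=2$.

(a) Add $F_2$ and paths from the other entries to $b$. The width is at most three and the rank is at least three.

(b) Let $Q$ be such a path, starting at $s$. The last vertex $z\in\mathrm{An}(b)$ on a path $s\leadsto a$ is an entry. If $z\in Q$, then $Q$, $F_2$ and paths from the other entries to $b$ have width at most two and rank at least two. If $z\notin Q$, then $Q$ and a path $s\leadsto z\leadsto b$ contradict (a).

For the last claim, apply (b) to the line of $b$. ∎

**Lemma A.3.** Suppose $u\to v$ and $u\to w$, with $w\in\mathrm{An}(v)\setminus\{v\}$. Put $Y=\mathrm{An}(w)\setminus\{w\}$.

(a) Each $y\in Y$ lies in a connected bundle inside $\mathrm{An}(v)$, with three paths and width one, that contains $v$ and a cycle.

(b) The only edge from $Y$ to $\mathrm{An}(v)\setminus\mathrm{An}(w)$ is $u\to v$.

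*Proof.* For (a), take $y\leadsto w\leadsto v$ and the two given edges. If $y\to y'$ were another edge as in (b), add $y\to y'\leadsto v$. The parts inside and outside $\mathrm{An}(w)$ are each connected, and three edges join them. This gives rank at least two at width at most two. ∎

*Proof of Theorem 4.1(a).*

**Step 1: Equal source sets.** Suppose $\mathrm{Src}(u)=\mathrm{Src}(v)$ and, without loss of generality, $v\notin\mathrm{An}(u)$. By the last claim of Lemma A.2, $v$ has at most two parents. By (F2), $u\sim v$ exactly when they are adjacent. So step 1 of the algorithm is correct, and every remaining edge $u\to v$ has $u\in C(v)$.

If $v$ has at most two parents, then $C(v)\subseteq\mathrm{pa}(v)$, and (ii) holds with $Z=C(v)\setminus\{u\}$. In Steps 2 and 3 we may thus assume that $v$ has at least three parents. The previous paragraph then gives $\mathrm{pa}(v)\subseteq C(v)$.

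Call a candidate $x\notin\mathrm{An}(v)$ an *outsider*. The entries of $X=\mathrm{An}(x)\setminus\mathrm{An}(v)$ separate $x$ from $v$, so there are at least three. Hence $j(X)=2$, and Lemma A.2(b) gives:

> **(†)** A vertex that reaches $v$ along at most four thin paths is not an ancestor of an outsider.

**Step 2: No false edges.** If $u$ satisfies (ii), it is a parent by (F3).

Suppose a non-parent $u$ satisfies (i) with witness $s$. A source shared by $s$ and $u$ is an ancestor of some parent $w$ of $v$. Then $s\in D(w)$, so $w\prec u$ and $\sigma(w)\in\mathrm{An}(u)$. By (†), $u$ is not an outsider, so it is an ancestor of some parent $w'$. Now $s\in D(w')$ and $u\preceq w'$, contradicting (i).

**Step 3: No missing edges.** Let $u$ be a parent that fails (i). Put $O=C(v)\setminus\{u\}$ and $A=\mathrm{An}(O)$. Every vertex of $A$ is $\prec v$. We verify (ii).

*Case 1: $u\in A$.* By (†), $u$ has a child $w\in A\cap\mathrm{An}(v)$. Take $Z=\{w\}$, and let $x\in O\setminus\{w\}$. If $x\in\mathrm{An}(w)$, then Lemma A.3(b) and (F4) give $x\perp v\mid\{u,w\}$, contradicting $x\sim v$. So $x\notin\mathrm{An}(w)$.

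An open path from $u$ to $x$ would leave $\mathrm{An}(w)$ along an edge $y\to y'$ with $y\ne w$ and $y'\in\mathrm{An}(x)$. Since $y'\ne v$, Lemma A.3(b) gives $y'\notin\mathrm{An}(v)$. Thus $x$ is an outsider with entry $y$. Lemma A.3(a) then contradicts Lemma A.2(a).

*Case 2: $u\notin A$.* Since (i) fails, each source of $u$ is an ancestor of some $x\in O$ with $x\not\prec u$. In particular, $\mathrm{Src}(u)\subseteq A$. Let $X=\mathrm{An}(u)\setminus A$. It suffices to show $j(X)\le1$, for then its entries serve as $Z$.

If some $x\in O$ has $\mathrm{Src}(x)=\mathrm{Src}(u)$, then $X\subseteq\mathrm{An}(u)\setminus\mathrm{An}(x)$, and Lemma A.2 gives $j(X)\le1$.

Otherwise, put $A'=\mathrm{An}(\mathrm{pa}(v)\setminus\{u\})\subseteq A$. Consider a source that reaches $u$ along at most three thin paths. The corresponding $x$ is not an ancestor of $u$, and by (†) it is not an outsider. So the source lies in $A'$.

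Suppose a vertex $b\in X$ on the line of $u$ has a parent $y$ besides its latest one. Then $\sigma(u),\sigma(y)\in A'$. Take the lines of $u$ and $y$, the edges $y\to b$ and $u\to v$, and paths from $\sigma(u)$ and $\sigma(y)$ to $v$ through $A'$. The segment $b\leadsto u$ of the line is joined by three edges to the rest, which is connected. This gives rank at least two at width at most two. So no such $b$ exists, $X$ is a segment of the line, and $j(X)=0$.

**Step 4: V-structures.** By (F2), only unshielded triples $a-b-a'$ with $a\sim a'$ need attention. If $a,a'\prec b$, both edges point to $b$.

Conversely, suppose $a\to b\leftarrow a'$ and $\mathrm{Src}(a)=\mathrm{Src}(b)$. If $a'\notin\mathrm{An}(a)$, then $a'\in\mathrm{An}(b)\setminus\mathrm{An}(a)$. By Lemma A.2 it has at most two parents, and they separate it from $a$. If $a'\in\mathrm{An}(a)$, it has a child $w\in\mathrm{An}(a)\setminus\{a\}$. Lemma A.3(b), applied to $a'\to b$, and (F4) give $a'\perp a\mid w$. Both cases contradict $a\sim a'$. ∎

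### A.4 Interventional estimates

*Proof of Theorem 4.3(a).* By (F3) in $G_t$, a test is positive exactly when its pool meets $\mathrm{pa}(v)$. Hence no parent is cleared, and every output edge is true.

It remains to find each parent $u$ that has a child in $B$. Let $w$ be its latest child in $B$. Since $c<m/(m+1)$, property (★) forbids rank $m+1$ or more at width at most $m+1$.

*Case 1: $w$ is the only child of $u$ in $B$.* If $u$ has at most $m-1$ parents, then the test $(w,\mathrm{pa}(u),u)$ has pool $\{u\}$ by (F2).

Otherwise, take parents $y_1,\dots,y_m$ of $u$. Suppose each $\sigma(y_i)$ has a directed path to $v$ that avoids $u$. These $m$ paths, the lines of the $y_i$, and a path $w\leadsto v$ form a connected graph avoiding $u$. The vertex $u$ is joined to it by $m+2$ edges. This gives rank at least $m+1$ at width at most $m+1$.

So some source $s\ne u$ reaches $v$ only through $u$. The test $(w,\varnothing,s)$ has pool $\mathrm{De}(s)\cap\mathrm{An}(u)$. The test $(u,\varnothing,s)$ has the same pool without $u$. The latter contains no parent of $v$, so it is cleared, and $u$ is output.

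*Case 2: the set $W$ of other children of $u$ in $B$ is nonempty.* Let $w'$ be its latest member, and put $A=\mathrm{An}(W)$. An *exit* is an edge from $A$ to $\mathrm{An}(v)\setminus A$. The exits with tail $u$ are $u\to v$ and $u\to w$. At least one exit has tail $w'$.

We claim that at most $m-1$ exits have a tail other than $u$. Otherwise, choose $m$ of them, $y_i\to y_i'$, with $y_1=w'$. Form a bundle from:

- the free paths $w\leadsto v$ and $y_i\to y_i'\leadsto v$, for $1\le i\le m$;
- free paths $y_i\leadsto w_i$ with $w_i\in W$, for $2\le i\le m$;
- the edges from $u$ to $v$, $w$, $w'$ and the $w_i$.

Its parts inside and outside $A$ are each connected, and $m+2$ edges join them. So its rank is at least $m+1$. At most $2(m-1)$ free paths pass over a gap before $w'$, and at most $m+1$ pass over a gap after $w'$. Since $m\le3$, the width is at most $m+1$. This proves the claim.

Let $Z$ be the set of tails of exits, other than $u$. By (F4), the pool of $(w,Z,u)$ lies in $A\setminus Z$. Also by (F4), each $x\ne u$ in this pool is cleared by the test $(\varnothing,Z\cup\{u\},x)$. Both tests use at most $m+1$ vertices, so $u$ is output. ∎

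### A.5 The global statistic

The *family* of $y$ is $\{y\}\cup\mathrm{pa}(y)$.

**Lemma A.4.** The maximal cliques of size at least four in the moral graph are exactly the families of size at least four.

*Proof.* Consider the incidence graph between vertices and families. Contracting the edge from each vertex to its own family gives the skeleton. By (★) at width zero, no connected subgraph of the incidence graph with at most 12 edges has rank two or more. In particular, two families share at most two vertices.

Suppose a 4-clique lies in no family. If no three of its vertices share a family, its six edges come from six different families, giving rank three. If three do, cover the three edges to the fourth vertex by $q\le3$ further families. This gives $5+q$ nodes and $6+q$ edges, and hence rank two.

So every 4-clique lies in a unique family, and 4-cliques sharing three vertices lie in the same one. Every larger clique thus lies in a family as well, and the lemma follows. ∎

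*Proof of Theorem 4.4, upper bound.* We show that $A$ remains ancestral. In step 1, the clique is the family of some vertex. That vertex must be $y$, since families of vertices in $A$ lie in $A$.

If step 1 does not apply, the earliest vertex outside $A$ has at most two parents. For $y\notin A$, let $Z(y)$ be the entries of $\mathrm{An}(y)\setminus A$. A set $Z\subseteq A$ separates $y$ from all of $A\setminus Z$ exactly when $Z\supseteq Z(y)$. One direction is (F4), and the other holds because an omitted entry has an open directed path to $y$.

Step 2 therefore finds a set $Z$. By minimality, $Y=\{y\notin A:Z(y)=Z\}$ and $A\cup Y$ is ancestral. Two vertices $y,y'\in Y$ with a common ancestor in $Y$ are dependent given $Z$. Without one they are independent, by (F4) applied to $A\cup\mathrm{An}(y')$. So $D_Z$ is the map $D$ of the graph $G[Y]$. It follows that $K$ consists of the vertices whose only source in $G[Y]$ is one fixed vertex $y_0$. Hence $A\cup K$ is ancestral and $\mathrm{pa}(y_0)=Z$.

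Suppose some $y\in K$ has three parents. Follow their lines back until they reach $Z\cup\{y_0\}$. Add the three edges into $y$ and the edges from $Z$ to $y_0$. This gives rank at least two at width zero, contradicting (★).

So all vertices of $K$ have at most two parents. By (F2), every non-adjacent pair in $A\cup K$ that meets $K$ has a separator of size at most two. The adjacencies and colliders are therefore correct. ∎

### A.6 Lower bounds

We give the aggregator the hidden order for free. The next lemma is a version of the edge-addition arguments of Wienöbst & Liśkiewicz (2020) and Kocaoglu (2023).

**Lemma A.5.** In any DAG, let $u$ be a proper ancestor of $v$ but not a parent. Suppose the moral graph of $\mathrm{An}(v)$ has a $u$–$v$ path whose interior avoids $Z$. Then adding $u\to v$ changes no statement $a\perp b\mid Z$.

*Proof.* Ancestor sets are unchanged. The moral graph in (F1) changes only if it contains $v$, and then it gains only edges from $u$ to the family of $v$. That family is a clique, and it contains the last interior vertex of the given path. So if $u\notin Z$, then $u$ is already connected, avoiding $Z$, to every member of the family outside $Z$. ∎

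*Proof of Theorem 4.1(b).* Split the order into thirds $U<W<V$, and reveal all pairs except those in $U\times V$. A fixed $v\in V$ has, with probability $1-o(1)$, a parent $w\in W$ whose set $R(v)$ of parents in $U$ has size at least $\lambda/4$. W.h.p. this holds for at least half of $V$.

If $t\in R(v)$ is a parent of $v$, every other $t'\in R(v)$ has the moral paths $t'-w-v$ and $t'-t-v$. By Lemma A.5, $M_3$ is the same for all nonempty values of $\mathrm{pa}(v)\cap R(v)$.

Since $\sum_vp|R(v)|\to\infty$, w.h.p. this set is nonempty for some $v$. Reveal the first such $v$, and then all pairs outside $R(v)\times\{v\}$. The most likely values of the set are the singletons, which are equally likely. Any guess is correct with probability at most $4/\lambda$. ∎

*Proof of Theorem 4.4, lower bound.* Let $n=\lfloor N/\lambda\rfloor$, and let $U<W$ be the first two intervals of length $n$. Reveal all pairs except those in $U\times W$. For $w\in W$, let $R(w)$ contain the vertices of $U$ that share with $w$ a child later than $W$.

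With probability $1-o(1)$, $w$ has at least $\lambda/2$ such later children, and then $|R(w)|\ge\lambda/4$ with probability $1-o(1)$. The events that $w$ has no parent in $W$ are independent and have probability at least $1/3$. So w.h.p. at least $n/4$ vertices have both properties.

Each of these has, independently with probability $\Omega(\lambda p)$, exactly one parent, lying in $R(w)$. As $n\lambda p\to\infty$, w.h.p. one of them does. Given the first such $w$ and all pairs outside $U\times\{w\}$, the parent is uniform on $R(w)$. The moral graph does not depend on it. ∎

The remaining constructions grow disjoint trees of ancestors. The waiting-time description of this growth is standard for random DAGs; see Pittel & Tungol (2001).

**Lemma A.6.** Fix $0<a<1$ and $\epsilon>0$. Let $J$ be a set of at least $(a/c+\epsilon)N$ vertices that precede a given root. Scan $J$ backwards, attaching each vertex that has a child in the current tree. The tree reaches size $\lceil N^a\rceil$ with probability $1-O(\lambda^{-2})$.

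*Proof.* The waiting times at sizes $i<N^a$ are independent and geometric, with parameters $1-(1-p)^i=(1+o(1))ip$. Their sum has mean $(a/c+o(1))N$ and variance $O(p^{-2})$. Apply Chebyshev's inequality. ∎

We stop each tree at its target size. The scan inspects only pairs with tail in $J$ and head in the tree, and the tree occupies $O(N^a)$ vertices. Hence w.h.p. we can grow $O(\lambda)$ disjoint trees in succession.

A *block* is an interval of $\lfloor\epsilon N\rfloor$ positions, where $\epsilon=\epsilon(c)$ is small. Trees are grown outside all blocks, apart from their roots. Chernoff bounds give two more facts.

- A fixed vertex has at least $\epsilon\lambda/2$ parents in a given earlier block w.h.p. We take $\delta=\epsilon c/10$, so this exceeds $2k+2$ for large $N$.
- Take disjoint trees of sizes $N^{a_1},\dots,N^{a_q}$, with $q$ fixed and $\sum a_i>q-1$. In an earlier block, $N^{\Omega(1)}$ vertices have a child in every tree, except with probability $\exp(-N^{\Omega(1)})$. We say these vertices *join* the trees.

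*Proof of Theorems 4.1(c), 4.3(b) and 4.3(c).* Let $V$ be the last block and $U$ another block. Reveal all pairs except those in $U\times V$. Call $u\in U$ a *partner* of $v\in V$ if the edge $u\to v$ cannot affect the input, whatever the other unrevealed pairs are.

It suffices to show that each fixed $v\in V$ has a partner with probability $1-o(1)$. Indeed, w.h.p. half of $V$ then has partners. Choose one partner for each such $v$, and reveal everything except these pairs. The input is now determined, while each possible skeleton has conditional probability at most $(1-p)^{|V|/2}\to0$.

**Observational estimates, $c>1/2$.** Let $R<U<W<V$ be the last four blocks. Find $u\to w\to v$ with $u\in U$ and $w\in W$. Choose $k$ parents of $u$ and $k$ other parents of $v$ in $R$. Grow them into trees of size $N^a$, where $1/2<a<\min(c,1)$.

Match the trees of $u$ with those of $v$, and join the matched pairs by distinct vertices of the first block. This gives $k$ internally disjoint $u$–$v$ paths in $\mathrm{An}(v)$. By Lemma A.5, $u$ is a partner.

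**Interventional estimates, $c>(m-1)/m$ and $k=m+1$.** Let $U$ be the first block. Choose $m$ parents of $v$ in the block just before $V$, and grow them to size $N^a$, where $(m-1)/m<a<\min(c,1)$. Some $u\in U$ joins all $m$ trees. This gives $m$ internally disjoint directed paths from $u$ to $v$, each with nonempty interior.

Consider a statement $a'\perp b\mid Z$ in $G_t$ from $I_{m+1}$. If $t=v$, the edge is deleted. If some path has no interior vertex in $Z\cup\{t\}$, Lemma A.5 applies in $G_t$.

Otherwise, the size constraint forces $|Z|=m-1$ and, say, $t=a'$. Each path then has exactly one vertex of $Z\cup\{a'\}$ in its interior, so all these vertices precede $v$. If $v\notin\mathrm{An}(b)$, the edge is irrelevant by (F1). If $v\in\mathrm{An}(b)$, there is an open path $a'\leadsto v\leadsto b$ with or without the edge. So $u$ is a partner.

**Interventional estimates, $c>3/4$.** Place adjacent blocks $R'<U$ at position $N/3$, and let $R<V$ be the last two blocks. Choose $0<\eta<1/4$ with
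$$\tfrac12+\eta<\tfrac{2c}3,\qquad\tfrac14+\eta<\tfrac c3,\qquad\tfrac34+\eta<c.$$
Take $2k+2$ parents of $v$ in $R$, and proceed as follows.

1. Grow two of them to size $N^{1/2+\eta}$, using positions after $U$. Some $u\in U$ joins these trees, through children $w_1$ and $w_2$.
2. Choose $k$ parents of each $w_i$ in $R'$, all distinct. Grow them to size $N^{1/4+\eta}$, using positions before $R'$.
3. Grow the other $2k$ parents of $v$ to size $N^{3/4+\eta}$.
4. Match the trees from steps 2 and 3, and join the matched pairs by distinct vertices of the first block.

For each $i\in\{1,2\}$, we obtain a directed path $u\to w_i\leadsto v$ and $k$ paths from parents of $w_i$ to $v$, disjoint except at $v$. The two systems share only $u$ and $v$, and neither uses an edge into $u$. So for any $t\ne v$, one system survives intact in $G_t$.

In the moral graph, $u$ is adjacent to the other parents of the corresponding $w_i$. This gives $k$ internally disjoint $u$–$v$ paths, and Lemma A.5 applies. For $t=v$ the edge is deleted. So $u$ is a partner, wherever the target lies. ∎

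*Proof of Proposition 4.2.* Put $m=k-2$, $n=\lfloor N/\lambda\rfloor$ and $\alpha=1-m(1-2c)>0$. A *gadget* consists of a path $u\to w\to v$ in the last $n$ positions, together with $m$ internally disjoint *strands*. Each strand is a pair of directed paths from one of the first $n$ positions to $u$ and to $v$, with disjoint interiors in the middle $N-2n$ positions. Each middle vertex lies on at most one of these $2m$ paths, so the expected number of gadgets is
$$\mu=\Theta\big(n^{m+3}p^{2m+2}(1+2mp)^{N-2n}\big)=N^{\alpha+o(1)}.$$

A gadget has excess $m-1$. Suppose two gadgets meet, and the second contains exactly $i$ whole strands of the first. Their intersection contains at most $i+1$ of the first gadget's $u$–$v$ paths, so its excess is at most $i-1$.

Omitting those $i$ strands from the list, we can write the union as a bundle of width at most $4m-2i$ and excess at least $2m-1-i$. Each such bundle arises from $O(1)$ pairs of gadgets. By Lemma A.1, the expected number of intersecting pairs is at most
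$$\sum_{i=0}^mN^{2\alpha-1+i(1-2c)+o(1)}=N^{\alpha+o(1)}=o(\mu^2).$$

By Chebyshev's inequality, there are $(1+o(1))\mu$ gadgets w.h.p. The expected number in which $u\to v$ is also an edge is $p\mu=o(\mu)$, so some gadget has $u$ and $v$ non-adjacent. It contains $k-1$ internally disjoint $u$–$v$ paths. By Lemma A.5, adding $u\to v$ leaves $M_k$ unchanged. ∎
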